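\documentclass[11pt, a4paper]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Tcal}{\mathcal{T}}

\title{Combinatorial Bandits without Total Order for Arms:\\ A Short Proof by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner plays $k$ out of $n$ arms in each of $T$ rounds, and the mean reward of an arm depends on the set in which it is played. Yang, Ren, Dhillon and Sanghavi (2021) study the rule that plays the $k$ arms with the largest upper confidence bounds (UCB), assuming only that each optimal arm earns least inside the optimal set. Their main theorem bounds the regret by $O(k^2 n\log T/\epsilon)$, where $\epsilon$ is the gap between the two best sets.

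We give a short, self-contained proof of this theorem, with a smaller constant. The original analysis solves a recursion over $k$ phases of the algorithm. We replace it by one sum over pairs of arms, counted in two ways. The resulting inequality also improves their gap-independent bound from $O(k^2\sqrt{nT\log T})$ to $O(k^{3/2}\sqrt{nT\log T})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a recommendation system shows $k$ products together, the products compete for the customer's attention. How well one of them does depends on the others on display, and there may be no ranking of the products that is valid in every display. \citet{yang2021} model this as a combinatorial bandit with set-dependent rewards. Their one structural assumption, \emph{weak optimal set consistency}, is that an arm of the optimal set $s^*$ has at least as high a mean in any other set as it has in $s^*$.

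Their main theorem says that, under this assumption, a UCB algorithm that ignores the dependence on the set has logarithmic regret. This paper gives a simpler proof, for the same algorithm and under the same assumption.

\subsection{A monotone threshold, settled arms, and a sum over pairs}

The algorithm keeps an index $U_j(t)$ for each arm $j$. In round $t$ it plays the set $s(t)$ of the $k$ arms with the largest indices, and it updates only those indices. This alone lets us compare indices from different rounds (proof in Section~\ref{sec:proof}).

\begin{lemma}[Played now, omitted later]\label{lem:dynamics}
If $j\in s(t)$ and $i\notin s(u)$, where $t\le u$, then $U_j(t)\ge U_i(u)$.
\end{lemma}

The difficulty is that an arm has no fixed mean. A large index tells us that arm $j$ has done well \emph{on average over all its plays so far}, and it may have done badly on a scattered subset of those plays. So we need to split the regret into sums over initial segments of the plays of single arms.

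We find such a splitting in hindsight. Call an optimal arm \emph{settled} in round $t$ if it is played in every round from $t$ on. Delete the settled arms from both $s^*$ and $s(t)$, and compare \emph{every} remaining $i\in s^*$ with \emph{every} remaining $j\in s(t)$. A pair $(i,j)$ is then compared whenever $j$ is played in a sub-optimal set, until $i$ or $j$ settles. These rounds form an initial segment. Moreover, $i$ still has an omission to come, so Lemma~\ref{lem:dynamics} says that the index of $j$ is large. The textbook UCB estimate now applies to each pair, and Cauchy--Schwarz adds up the pairs.

The \textbf{main contributions} are:
\begin{itemize}
\item A proof that the regret is at most $6\alpha k^2n\log T/\epsilon$, where $\alpha\ge2$ is the exploration parameter (Theorem~\ref{thm:dep}). This implies the main theorem of \citet{yang2021} with its stated constants. The only external result used is the Azuma--Hoeffding inequality.
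\item The gap-independent bound $3k^{3/2}\sqrt{\alpha nT\log T}$ (Theorem~\ref{thm:indep}). It follows from the same inequality and saves a factor $\sqrt k$ over theirs.
\end{itemize}

\section{Motivation and Related Work}\label{sec:related}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Analysis & Gap-dependent regret & Gap-independent regret\\
\midrule
\citet{yang2021} & $(8k^{3/2}+30k^2)\,nL/\epsilon+n$ & $(2k^{1/2}+15k^2)\sqrt{nTL}$\\
\citet{yang2026} & $O(k^3n\log T/\epsilon)$ & $O(k^2\sqrt{nT\log T})$\\
This paper & $6k^2\,nL/\epsilon$ & $3k^{3/2}\sqrt{nTL}$\\
\bottomrule
\end{tabular}
\caption{Stated regret bounds for UCB with set-dependent rewards, where $L=\alpha\log T$. The first row is Theorems 3 and 4 of \citet{yang2021}.}
\label{tab:bounds}
\end{table}

\paragraph{The Original Analysis.}
\citet{yang2021} sort the optimal arms by their means $p_1\ge\dots\ge p_k$ in $s^*$, and cut the run at the times when a threshold falls below each $p_l$. The numbers of sub-optimal rounds before these times satisfy $k$ coupled quadratic inequalities. They solve these in two cases, by an induction that involves sums over chains of indices (their Lemmas 7, 8 and 13--16). The proof below needs no ordering of the arms, no gaps between optimal arms, and no recursion.

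It also avoids a step that does not hold as written. Put $\Delta_i=\sum_{j=i}^k(p_i-p_j)$ and $\sigma_{ij}=4(p_i-p_j)(\Delta_j+\epsilon)/(\Delta_i+\epsilon)^2$. Their Lemma 15 bounds the sum of $\sigma_{ij}$ over $j$ by $2$. The proof of their Lemma 13, which reduces $k^3$ to $k^2$, applies this bound to a sum over $i$. But $\sum_{i<k}\sigma_{ik}=k-1$ when $p_1=\dots=p_{k-1}=p_k+\epsilon$. Theorem~\ref{thm:dep} shows that their $k^2$ bound is nevertheless true.

\paragraph{Later Work.}
\citet{yang2023} and \citet{yang2026} return to the problem as a model of learning from human feedback. We know these two papers only through their abstracts; that of the latter states the bounds in Table~\ref{tab:bounds}. We know of no other proof of the $k^2$ bound.

\paragraph{Borrowed Ideas.}
Several ingredients come from \citet{yang2021}, and we prove afresh the forms that we need. Lemma~\ref{lem:dynamics} is a variant of their observation that a non-increasing threshold separates played from omitted arms. They also centre the confidence interval at an arm's running average of means, note that optimal arms eventually stay selected, and add up per-arm estimates by Cauchy--Schwarz. Bounding an arm's cost through its index at the time it is played goes back to the analysis of UCB by \citet{auer2002}. For fixed means, \citet{kveton2014} split the regret over pairs of an optimal and a played arm, using one matching in each round; a matching need not produce initial segments. Bounding the regret by a multiple of its own square root is the self-bounding technique \citep[see, e.g.,][]{zimmert2021}. The new step here is the decomposition over all pairs of unsettled arms.

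\section{Problem Setup and the Consistency Assumption}\label{sec:setup}

This section recalls the model of \citet{yang2021} and fixes notation.

\subsection{Notations and Definitions}

The arms are $[n]=\{1,\dots,n\}$, and a \emph{set} means a subset of size $k$, where $1\le k<n$. In round $t$ the learner plays a set $s(t)$ and sees a reward $X_j(t)\in[0,1]$ for each $j\in s(t)$. Given the past and $s(t)$, this reward has mean $P_j(t)=P(j\mid s(t))$, for an unknown function $P$. Rewards within a round may be arbitrarily dependent.

Let $s^*$ maximize $\sum_{j\in s}P(j\mid s)$, and write $p_i=P(i\mid s^*)$ for $i\in s^*$. Every other set is called \emph{sub-optimal}, and $\Tcal=\{t\le T: s(t)\ne s^*\}$ denotes the sub-optimal rounds. The regret of round $t$ and the total expected regret are
\[
r_t=\sum_{i\in s^*}p_i-\sum_{j\in s(t)}P_j(t)\in[0,k],\qquad R(T)=\mathbb{E}\sum_{t=1}^T r_t .
\]
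The gap $\epsilon\le k$ is the smallest regret of a sub-optimal set. Thus $r_t\ge\epsilon$ for $t\in\Tcal$, and $r_t=0$ otherwise.

\subsection{Weak Optimal Set Consistency}

\begin{assumption}[\citealp{yang2021}]\label{ass:weak}
$P(i\mid s)\ge p_i$ whenever $s\ne s^*$ and $i\in s\cap s^*$.
\end{assumption}

The assumption places no condition on arms outside $s^*$, and it does not require the arms to be totally ordered.

\section{Algorithm and Regret Analysis}\label{sec:analysis}

We state the algorithm and the two bounds, and then prove the bounds in full. Throughout, $\alpha\ge2$, $T\ge2$ and $L=\alpha\log T$. The logarithm is natural, so $L>1$.

\subsection{Algorithm}

Let $N_j(t)$ count the plays of arm $j$ before round $t$, and let $C_j(t)$ be its total reward in those plays.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE For each arm $j$, let $U_j(t)=C_j(t)/N_j(t)+\sqrt{L/N_j(t)}$, or $U_j(t)=\infty$ if $N_j(t)=0$.
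\STATE Play a set $s(t)$ of $k$ arms with the largest indices $U_j(t)$, breaking ties in any way.
\ENDFOR
\end{algorithmic}
\caption{\textsc{Top-$k$ UCB} \citep{yang2021}}
\label{alg:ucb}
\end{algorithm}

\subsection{Regret Bound}

\begin{theorem}[Gap-dependent bound]\label{thm:dep}
If Assumption~\ref{ass:weak} holds and $\epsilon>0$, then Algorithm~\ref{alg:ucb} satisfies
\[
R(T)\le \frac{6\alpha k^2 n\log T}{\epsilon}.
\]
\end{theorem}

\begin{theorem}[Gap-independent bound]\label{thm:indep}
If Assumption~\ref{ass:weak} holds, then Algorithm~\ref{alg:ucb} satisfies
\[
R(T)\le 3k^{3/2}\sqrt{\alpha nT\log T}.
\]
\end{theorem}

Both bounds are below those in the first row of Table~\ref{tab:bounds} for all values of the parameters. Nothing is lost by taking $T\ge2$. At $T=1$ the original gap-dependent bound is the trivial $R(1)\le n$, and a gap-independent bound with a factor $\sqrt{\log T}$ cannot hold.

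\subsection{Proof}\label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lem:dynamics}]
Let $\theta(t)$ be the $(k+1)$-th largest index in round $t$, which is the largest index of an omitted arm. The $n-k$ omitted arms keep their indices, so at most $k$ indices exceed $\theta(t)$ in round $t+1$. Hence $\theta(t+1)\le\theta(t)$, and $U_j(t)\ge\theta(t)\ge\theta(u)\ge U_i(u)$.
\end{proof}

Probability enters only through the usual confidence intervals, which are verified in Appendix~\ref{app:technical}. Let $\bar P_j(t)$ be the average of $P_j(u)$ over the rounds $u<t$ in which $j$ is played.

\begin{lemma}[Confidence intervals]\label{lem:conf}
There is an event $\Ecal$ of probability at least $1-2n/T^3$ on which, for all $j$ and all $t\le T$ with $N_j(t)\ge1$,
\[
\bar P_j(t)\le U_j(t)\le \bar P_j(t)+2\sqrt{L/N_j(t)}.
\]
\end{lemma}

In particular, on $\Ecal$, Assumption~\ref{ass:weak} gives $U_i(t)\ge p_i$ for all $i\in s^*$ and $t\le T$.

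The next two lemmas are deterministic statements about a single run in $\Ecal$, so our definitions may depend on the future. The arms \emph{settled} in round $t$ are
\[
F_t=s^*\cap s(t)\cap s(t+1)\cap\dots\cap s(T),
\]
so that $F_1\subseteq F_2\subseteq\dots\subseteq F_T$. For $i\in s^*$ and $j\in[n]$, possibly equal, the rounds in which we compare $i$ with $j$ are
\[
I_{ij}=\{t\in\Tcal:\ j\in s(t)\ \text{ and }\ i,j\notin F_t\}.
\]

\begin{lemma}[Bound for one pair]\label{lem:pair}
On $\Ecal$, for all $i\in s^*$ and $j\in[n]$,
\[
\sum_{t\in I_{ij}}\bigl(p_i-P_j(t)\bigr)\le\sqrt{5L\,|I_{ij}|}.
\]
\end{lemma}

\begin{proof}
We may assume that $I_{ij}=\{t_1<\dots<t_m\}$ with $m\ge1$. Since $F_t$ grows with $t$, these are the \emph{first} $m$ sub-optimal rounds in which $j$ is played. Since $i\notin F_{t_m}$, arm $i$ is omitted in some round $u\ge t_m$, and Lemma~\ref{lem:dynamics} gives $U_j(t_m)\ge U_i(u)\ge p_i$.

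Suppose that $m\ge2$. Apart from $t_1,\dots,t_{m-1}$, any play of $j$ before $t_m$ took place in the set $s^*$. There $j$ has its smallest possible mean, by Assumption~\ref{ass:weak}, so leaving such plays out cannot lower the average $\bar P_j(t_m)$. Also $N_j(t_m)\ge m-1$. Lemma~\ref{lem:conf} therefore gives
\[
p_i\le U_j(t_m)\le\frac1{m-1}\sum_{c=1}^{m-1}P_j(t_c)+2\sqrt{\frac{L}{m-1}} .
\]
Thus $\sum_{c<m}(p_i-P_j(t_c))\le2\sqrt{L(m-1)}$, which is also true for $m=1$. Round $t_m$ adds at most $1$. By Cauchy--Schwarz,
\[
1+2\sqrt{L(m-1)}\le\sqrt{(1+4L)\,m}\le\sqrt{5Lm}. \qedhere
\]
\end{proof}

Give each round $t\in\Tcal$ the weight $w_t=k-|F_t|$. Since $s(t)\ne s^*$, we have $1\le w_t\le k$. So the regret $\sum_t r_t$ of the run is at most the weighted regret
\[
W=\sum_{t\in\Tcal}w_tr_t .
\]

\begin{lemma}[Double counting]\label{lem:count}
On $\Ecal$, we have $W^2\le 5Lkn\sum_{t\in\Tcal}w_t^2$.
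\end{lemma}

\begin{proof}
Let $t\in\Tcal$. An arm $i\in F_t$ lies in both $s^*$ and $s(t)$, and it contributes $p_i-P_i(t)\le0$ to $r_t$ by Assumption~\ref{ass:weak}. Deleting these arms leaves $w_t$ arms in each of the two sets. Hence
\[
w_tr_t\le w_t\Bigl(\sum_{i\in s^*\setminus F_t}p_i-\sum_{j\in s(t)\setminus F_t}P_j(t)\Bigr)
=\sum_{i\in s^*\setminus F_t}\ \sum_{j\in s(t)\setminus F_t}\bigl(p_i-P_j(t)\bigr).
\]
The $w_t^2$ pairs on the right are exactly those with $t\in I_{ij}$. In particular, $\sum_{i,j}|I_{ij}|=\sum_{t\in\Tcal}w_t^2$. Now sum over $t$, apply Lemma~\ref{lem:pair}, and use Cauchy--Schwarz over the $kn$ pairs:
\[
0\le W\le\sum_{i,j}\ \sum_{t\in I_{ij}}\bigl(p_i-P_j(t)\bigr)\le\sum_{i,j}\sqrt{5L\,|I_{ij}|}\le\sqrt{5Lkn\sum_{t\in\Tcal}w_t^2}. \qedhere
\]
\end{proof}

The two theorems correspond to two ways of bounding $w_t^2$. In both, the runs outside $\Ecal$ contribute at most $kT\min\{1,2n/T^3\}\le k\min\{T,n/2\}$ to $R(T)$.

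\begin{proof}[Proof of Theorem~\ref{thm:dep}]
For $t\in\Tcal$ we have $w_t^2\le kw_tr_t/\epsilon$. So on $\Ecal$, Lemma~\ref{lem:count} gives $W^2\le5Lk^2nW/\epsilon$, that is, $W\le5Lk^2n/\epsilon$. The runs outside $\Ecal$ add at most $kn/2\le Lk^2n/\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
We have $w_t^2\le k^2$. So on $\Ecal$, Lemma~\ref{lem:count} gives $W\le k^{3/2}\sqrt{5LnT}$. The runs outside $\Ecal$ add at most $k\sqrt{nT/2}$, and $\sqrt5+1/\sqrt2<3$.
\end{proof}

\section{Beyond Rewards in the Unit Interval}

\citet[Corollary 10]{yang2021} also treat rewards in $[0,B]$. That extension follows by scaling.

\begin{corollary}
Let the rewards lie in $[0,B]$ and let their means satisfy Assumption~\ref{ass:weak}. If the bonus in Algorithm~\ref{alg:ucb} is changed to $B\sqrt{L/N_j(t)}$, then
\[
R(T)\le\min\Bigl\{\frac{6\alpha B^2k^2n\log T}{\epsilon},\ 3Bk^{3/2}\sqrt{\alpha nT\log T}\Bigr\}.
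\]
\end{corollary}

\begin{proof}
The modified algorithm makes the same choices as Algorithm~\ref{alg:ucb} run on the rewards $X_j(t)/B$. That instance has gap $\epsilon/B$ and regret $R(T)/B$. Apply Theorems~\ref{thm:dep} and~\ref{thm:indep} to it.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl2006}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem[Kveton et~al.(2014)]{kveton2014}
B.~Kveton, Z.~Wen, A.~Ashkan, H.~Eydgahi, and B.~Eriksson.
Matroid bandits: Fast combinatorial optimization with learning.
In \emph{Uncertainty in Artificial Intelligence}, 2014. arXiv:1403.5045.

\bibitem[Yang et~al.(2021)]{yang2021}
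S.~Yang, T.~Ren, I.~S. Dhillon, and S.~Sanghavi.
Combinatorial bandits without total order for arms.
arXiv:2103.02741, 2021.

\bibitem[Yang et~al.(2023)]{yang2023}
S.~Yang, T.~Ren, I.~S. Dhillon, and S.~Sanghavi.
UCB provably learns from inconsistent human feedback.
\emph{ICML 2023 Workshops}. \url{https://icml.cc/virtual/2023/29834}.

\bibitem[Yang et~al.(2026)]{yang2026}
S.~Yang, Z.~Chen, and S.~Sanghavi.
PRISM: When agents provably learn from pluralistic human feedback.
2026. \url{https://icml.cc/virtual/2026/75653}.

\bibitem[Zimmert and Seldin(2021)]{zimmert2021}
J.~Zimmert and Y.~Seldin.
Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits.
\emph{Journal of Machine Learning Research}, 22(28):1--49, 2021.

\end{thebibliography}

\appendix

\section{Technical Results}\label{app:technical}

We use the Azuma--Hoeffding inequality in the following form \citep[Lemma A.7]{cbl2006}. If $Z$ is a sum of $m$ martingale differences, each lying in an interval of length $1$ determined by the past, then $\Pr(|Z|>x)\le2\exp(-2x^2/m)$ for all $x>0$.

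\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Fix an arm $j$. Put $D_c=X_j(t)-P_j(t)$ if the $c$-th play of $j$ occurs in round $t\le T$, and $D_c=0$ if there is no $c$-th play. Condition on the history just before the rewards of that play are drawn, or on the whole run if there is no such play. This determines $D_1,\dots,D_{c-1}$, while $D_c$ has conditional mean zero and lies in a known interval of length $1$. Hence, for each fixed $m$,
\[
\Pr\bigl(|D_1+\dots+D_m|>\sqrt{Lm}\bigr)\le2e^{-2L}\le 2T^{-4}.
\]
Let $\Ecal$ be the event that no such deviation occurs for any $j\in[n]$ and $1\le m\le T$. By the union bound, $\Pr(\Ecal)\ge1-2n/T^3$. On $\Ecal$, taking $m=N_j(t)$ gives $|C_j(t)/N_j(t)-\bar P_j(t)|\le\sqrt{L/N_j(t)}$, which is the claim.
\end{proof}

\end{document}
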